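# Blind Estimation of Eigenvector Centrality from Logarithmically Many Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many graph signals are needed to estimate the eigenvector centrality of a hidden network when the signals are white noise shaped by an unknown, not necessarily low-pass, graph filter. The known guarantee scales with the inverse square of the smallest centrality, so it is at least linear in the number of nodes $n$ and can be exponential. We propose a selection algorithm based on thresholding and linear programming whose sampling requirement does not involve the smallest centrality. For every connected graph of bounded spectral radius and every filter of bounded order, $O(\delta^{-2}\log n)$ normalized subgaussian signals suffice, where $\delta$ is the relevant eigengap. This rate is optimal. For unrestricted graphs and filters, we reduce the dimension factor in the known subgaussian guarantee from $n$ to $\log n$. A second algorithm recovers the centrality exactly. Finally, we prove lower bounds for all estimators and exhibit graphs on which the existing algorithm needs exponentially many signals.

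## I. Introduction

Eigenvector centrality is a standard measure of the importance of a node, but computing it requires the edges of the network. Often only measurements on the nodes are available, such as the opinions of individuals or the returns of assets. If these measurements are white noise passed through a graph filter, the centrality is an eigenvector of their covariance. For a general filter, its position in the spectrum is unknown.

A natural way to find it is to look for the eigenvector whose entries share a sign. To see the weakness of this test, consider two dense groups joined by a long chain. Each group supports an eigenvector that is nonnegative up to an exponentially small error, so very little noise makes their sign patterns uninformative. This raises the question addressed here: *Is a localized centrality intrinsically hard to estimate from nodal data?* We show that it is not when the filter has bounded order, and that it can be when the order is unrestricted.

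**Related work.** Blind centrality estimation was studied for low-pass filters in [2], [3]. The closest work is that of Roddenberry and Segarra [1], who allow general filters and select the sample eigenvector nearest to the cone of same-signed vectors. Their Theorem 1 gives correct selection with $\Omega(\delta^{-2}u_{\min}^{-2})$ signals, where $u_{\min}$ is the smallest centrality. He and Wai [4] and Zhang, He, and Wai [5] use a similar sign test to detect low-pass filters. The guarantee in [5, Theorem 1] replaces $u_{\min}$ by a margin assumption on the other eigenvectors. It requires all eigenvalues to be separated, and its sample size grows polynomially with $n$.

Our tools have earlier sources. Covariance thresholding is developed in [6]–[8], and [7] measures sparsity by counting walks. The Collatz–Wielandt formula is classical for nonnegative matrices [9]. Its extension to matrices with entries of both signs is studied in [10], [11], with stability results in [10]. The use of simultaneous Diophantine approximation to preserve small integer relations follows Frank and Tardos [12]. The main new observation is that the thresholding error, applied to the centrality vector, is small at each node *relative to the centrality of that node*. This is the kind of error that the Collatz–Wielandt formula tolerates.

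**Contributions.** Let $\lambda$ be the spectral radius of the graph, and let $D$ be the degree of the covariance as a polynomial in the adjacency matrix.

1. We replace $u_{\min}^{-2}$ in [1, Theorem 1] by $\lambda^{2D}$. We also give a bound in terms of $u_{\min}$ with no hidden dimension factor (Theorem 1).
2. We recover the centrality exactly, under a slope condition that allows arbitrarily small eigengaps (Theorem 2).
3. We show that the dependence on $\log n$ and $\delta$ is optimal for bounded $\lambda$ and $D$, and that the dependence on $\lambda^{2D}$ and $u_{\min}^{-2}$ is nearly so (Theorem 3). We also show that the algorithm of [1] cannot attain the new bound (Theorem 4).

## II. Preliminaries

### A. Graphs and eigenvector centrality

All graphs are simple, unweighted, and connected, with $n\ge3$ nodes. The adjacency matrix $A$ has eigenvalues $\lambda=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-\lambda$ and orthonormal eigenvectors $v_1,\dots,v_n$. The value $\lambda$ lies between $\sqrt2$ and the maximum degree. The *eigenvector centrality* $u=v_1$ has positive entries, the smallest of which satisfies $u_{\min}\le n^{-1/2}$.

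Let $\mathcal C$ be the union of the nonnegative and nonpositive orthants. The *cone rule* of [1] computes an orthonormal eigenbasis of a symmetric matrix and returns the member nearest to $\mathcal C$. We write $\|M\|_{\max}$ for the largest absolute entry of $M$, and $\theta(x,z)$ for the angle between the lines spanned by $x$ and $z$. Inequalities between vectors are entrywise.

### B. Graph signals and graph filters

A graph filter of order $T$ is a polynomial $\mathcal H(A)$ of degree $T$. We observe
$$y^{(\ell)}=\mathcal H(A)w^{(\ell)},\qquad \ell=1,\dots,m,\tag{1}$$
where the $w^{(\ell)}$ are i.i.d. with mean zero and identity covariance. The population and sample covariances are
$$C=\mathcal H(A)^2,\qquad \widehat C=\frac1m\sum_{\ell=1}^m y^{(\ell)}(y^{(\ell)})^\top .$$

Put $\sigma^2=\|C\|_2$. We assume that there is $\kappa\ge1$ such that, for all unit vectors $a$ and integers $k\ge2$,
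$$\mathbb E\,(a^\top y^{(\ell)})^{2k}\le k!\,\kappa^{k-1}\sigma^{2k}.\tag{2}$$
This covers both settings of [1]. If $\|y^{(\ell)}\|_2\le r$ almost surely, then (2) holds with $\kappa=r^2/\sigma^2$. If $w^{(\ell)}$ is subgaussian, then $\kappa$ depends only on its subgaussian norm. For Gaussian noise, $\kappa=2$.

### C. Blind network inference

Let $p$ be the polynomial of least degree with $C=p(A)$, and let $D=\deg p\le2T$. Order the eigenvalues of $C$ as $\mu_1\ge\dots\ge\mu_n$, and let $j$ be the index with $\mu_j=p(\lambda)$. Define the *eigengap* and the *slope* by
$$\delta=\min_{k\ge2}|p(\lambda)-p(\lambda_k)|,\qquad s=\min_{k\ge2}\frac{|p(\lambda)-p(\lambda_k)|}{\lambda-\lambda_k}.$$
As in [1], we assume $\delta>0$. Note that $\delta\le\sigma^2$ and $\delta/(2\lambda)\le s\le\sigma^2$.

## III. Problem Statement and Algorithms

**Problem 1.** From $m$ signals of the form (1), with $A$ and $\mathcal H$ unknown, identify the index $j$ and estimate $u$.

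Our approach is to estimate the eigenvalue $\mu_j$ first. For a symmetric matrix $M$, define the Collatz–Wielandt value
$$\operatorname{cw}(M)=\max\{t:\ Mx\ge tx\text{ for some }x\ge0\text{ with }\mathbf 1^\top x=1\}.$$
The feasible values of $t$ form a closed half-line bounded above by $\|M\|_2$. Hence $\operatorname{cw}(M)$ can be computed by bisection, with one linear program per step. These programs should be solved in exact rational arithmetic, which takes polynomial time, because feasible points may have exponentially small entries.

> **Algorithm 1: Eigenvalue-based selection**
>
> **Input:** signals $y^{(1)},\dots,y^{(m)}$ and a threshold $\tau\ge0$.
>
> 1. Form $\widetilde C$ by applying $x\mapsto\operatorname{sign}(x)\max\{|x|-\tau,0\}$ to every entry of $\widehat C$.
> 2. Compute the eigenvalues $\widetilde\mu_1\ge\dots\ge\widetilde\mu_n$ of $\widetilde C$.
> 3. Set $\widehat\jmath=\arg\min_k|\widetilde\mu_k-\operatorname{cw}(\widetilde C)|$.
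>
> **Output:** $\widehat\jmath$ and the corresponding unit eigenvector $\widehat u$ of $\widetilde C$.

For a failure probability $\eta\in(0,1)$, put
$$L=\log(4n^2/\eta),\qquad \epsilon=3\sigma^2\sqrt{\kappa L/m}.$$
Condition (2) is preserved when $\kappa$ increases, so any known upper bound on $\kappa\sigma^4$ can be used to set $\epsilon$.

The second algorithm uses the fact that the powers of $A$ are integer matrices.

> **Algorithm 2: Scaling and rounding**
>
> **Input:** the signals, $\epsilon$, and integers $d\ge D$ and $\Delta\ge\lambda$.
>
> 1. Set $h=((d+2)\Delta^d)^{d+2}$, $Q=(4h^2)^{d+1}$, and $q_0=1/(4hQ\epsilon)$.
> 2. Find the first $q\in\{q_0,2q_0,\dots,Qq_0\}$ such that every entry of $q\widehat C$ is within $1/(2h)$ of an integer. If there is none, report failure.
> 3. Round $q\widehat C$ to the nearest integer matrix $Z$.
>
> **Output:** the result of the cone rule applied to $Z$.

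## IV. Theoretical Results

We first collect three propositions. The first is a standard concentration bound.

**Proposition 1.** *If $m\ge\kappa L$, then with probability at least $1-\eta/2$,*
$$\|\widehat C-C\|_{\max}\le\epsilon\quad\text{and}\quad\|(\widehat C-C)u\|_\infty\le\epsilon .$$
*If $m\ge\kappa nL$, then $\|\widehat C-C\|_2\le2\sqrt n\,\epsilon$ with probability at least $1-\eta/2$.*

*Proof.* We use Bernstein's inequality [13, Theorem 2.10]: if independent variables satisfy $\sum_\ell\mathbb E|X_\ell|^k\le\frac{k!}{2}vc^{k-2}$ for all $k\ge2$, then $|\sum_\ell(X_\ell-\mathbb EX_\ell)|\le\sqrt{2vx}+cx$ with probability at least $1-2e^{-x}$.

For unit vectors $a,b$, take $X_\ell=(a^\top y^{(\ell)})(b^\top y^{(\ell)})$. By (2) and Cauchy–Schwarz, the hypothesis holds with $v=2m\kappa\sigma^4$ and $c=\kappa\sigma^2$. Thus, for $m\ge\kappa x$,
$$\mathbb P\left(|a^\top(\widehat C-C)b|>3\sigma^2\sqrt{\kappa x/m}\right)\le2e^{-x}.$$

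For the first claim, take $x=L$ and a union bound over the pairs $(e_i,e_{i'})$ with $i\le i'$ and the pairs $(e_i,u)$. There are at most $n^2$ of them.

For the second claim, take $x=nL$ and let $a=b$ range over a $1/4$-net of the unit sphere with at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [14, Lemmas 5.2 and 5.4]. The failure probability is at most $2\cdot9^ne^{-nL}\le2(\eta/4)^n\le\eta/2$. ∎

The second proposition starts from the classical Collatz–Wielandt pairing argument, which needs a positive eigenvector but not a nonnegative matrix.

**Proposition 2.** *Let $M$ be symmetric, and suppose that*
$$|((M-C)u)_i|\le\beta u_i\ \text{ for all }i,\qquad \|M-C\|_2\le\beta.\tag{3}$$
*Then $|\operatorname{cw}(M)-\mu_j|\le\beta$. If $\beta<\delta/4$, the eigenvalue of $M$ nearest to $\operatorname{cw}(M)$ is its $j$th largest, and the corresponding unit eigenvector $z$ satisfies $\sin\theta(z,u)\le4\beta/(3\delta)$.*

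*Proof.* By (3), $(\mu_j-\beta)u\le Mu\le(\mu_j+\beta)u$. The first inequality gives $\operatorname{cw}(M)\ge\mu_j-\beta$. Conversely, if $Mx\ge tx$ for a nonzero $x\ge0$, then
$$t\,u^\top x\le u^\top Mx=(Mu)^\top x\le(\mu_j+\beta)\,u^\top x .$$
Since $u^\top x>0$, we obtain $t\le\mu_j+\beta$.

By Weyl's inequality, the $j$th eigenvalue $t_j$ of $M$ is within $2\beta<\delta/2$ of $\operatorname{cw}(M)$. Every other eigenvalue is at distance at least $\delta-2\beta>\delta/2$.

Finally, $\|(C-t_jI)z\|_2\le\beta$, and the eigenvalues of $C-t_jI$ on $u^\perp$ have absolute value at least $\delta-\beta\ge3\delta/4$. Projecting onto $u^\perp$ gives the angle bound. ∎

The third proposition is the key step. It shows that thresholding gives (3) with a value of $\beta$ that involves neither $n$ nor $u_{\min}$.

**Proposition 3.** *Let $C=\sum_{k\ge0}c_kA^k$ be a finite or convergent expansion. If $\|\widehat C-C\|_{\max}\le\tau$, then $M=\widetilde C$ satisfies (3) with*
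$$\beta=\sum_{k\ge0}\min\{|c_k|,2\tau\}\,\lambda^k .$$

*Proof.* Put $E=\widetilde C-C$. The entry $\widetilde C_{ii'}$ is the point nearest to zero in the interval $[\widehat C_{ii'}-\tau,\widehat C_{ii'}+\tau]$, which contains $C_{ii'}$. It therefore lies between $0$ and $C_{ii'}$, and
$$|E_{ii'}|\le\min\{|C_{ii'}|,2\tau\}.$$
Each $(A^k)_{ii'}$ counts walks, so it is either zero or at least one. Consequently,
$$|E_{ii'}|\le\sum_k\min\{|c_k|(A^k)_{ii'},2\tau\}\le\sum_k\min\{|c_k|,2\tau\}(A^k)_{ii'}.$$
Multiply by $u_{i'}$, sum over $i'$, and use $A^ku=\lambda^ku$. This gives
$$\sum_{i'}|E_{ii'}|\,u_{i'}\le\beta u_i\qquad\text{for all }i,$$
which implies the first part of (3). It also shows that $\operatorname{diag}(u)^{-1}E\operatorname{diag}(u)$ has absolute row sums at most $\beta$. Hence the spectral radius of the symmetric matrix $E$ is at most $\beta$, which is the second part. ∎

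### A. Selection guarantees

**Theorem 1 (Selection without delocalization).** *Run Algorithm 1 in either of the following settings:*

*(a) $\tau=\epsilon$, with $R=1+\lambda+\dots+\lambda^D\le4\lambda^D$;*

*(b) $\tau=0$, with $R=1/u_{\min}$.*

*If*
$$m>576\,\frac{\kappa\sigma^4R^2}{\delta^2}\log\frac{4n^2}{\eta},\tag{4}$$
*then with probability at least $1-\eta$ we have $\widehat\jmath=j$ and*
$$\sin\theta(\widehat u,u)\le\frac{8\sigma^2R}{\delta}\sqrt{\frac{\kappa L}{m}}<\frac13 .$$

*Proof.* Put $\beta=2\epsilon R$. Condition (4) says that $\beta<\delta/4$. By Proposition 2, it suffices to verify (3) for $M=\widetilde C$.

In case (a), (4) implies $m\ge\kappa L$. Proposition 1 gives $\|\widehat C-C\|_{\max}\le\tau$, and Proposition 3 applied to the coefficients of $p$ gives (3).

In case (b), $R\ge\sqrt n$, so (4) implies $m\ge\kappa nL$. With probability at least $1-\eta$, both parts of Proposition 1 hold. Then $|((\widehat C-C)u)_i|\le\epsilon\le\beta u_i$ for all $i$, and $\|\widehat C-C\|_2\le2\sqrt n\,\epsilon\le\beta$. ∎

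Identifying $j$ is the conclusion of [1, Theorem 1]. The proof there requires $\|\widehat C-C\|_2$ to be of order $\delta u_{\min}$. With the covariance bounds it invokes [14, Corollaries 5.50 and 5.52], the sample sizes compare as follows, for fixed $\eta$ and $\sigma=1$, up to constants.

| Signals | [1, Theorem 1] | Theorem 1(b) | Theorem 1(a) |
|---|---|---|---|
| Subgaussian | $\dfrac{n}{\delta^2u_{\min}^2}$ | $\dfrac{\log n}{\delta^2u_{\min}^2}$ | $\dfrac{\lambda^{2D}\log n}{\delta^2}$ |
| Norm at most $r$ | $\dfrac{r^2\log n}{\delta^2u_{\min}^2}$ | $\dfrac{r^2\log n}{\delta^2u_{\min}^2}$ | $\dfrac{r^2\lambda^{2D}\log n}{\delta^2}$ |

Setting (b) matches or improves the earlier bound on every instance. Setting (a) removes localization from the bound. Since $\lambda<n$, a filter of bounded order needs only $\mathrm{poly}(n)/\delta^2$ subgaussian signals on *every* connected graph. If $\lambda$ is also bounded, $O(\delta^{-2}\log n)$ signals suffice. Algorithm 1 does not need to know $\lambda$, $D$, or $\delta$.

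**Remark 1 (Data-driven threshold).** For Gaussian noise, one may use $\tau=6\max_i\widehat C_{ii}\sqrt{2L/m}$. Indeed, for coordinate vectors the proof of Proposition 1 holds with $\max_iC_{ii}$ in place of $\sigma^2$. On that event, for $m\ge72L$, the ratio $\max_i\widehat C_{ii}/\max_iC_{ii}$ lies in $[1/2,3/2]$. Hence $\|\widehat C-C\|_{\max}\le\tau\le3\epsilon$, and Theorem 1(a) holds with $R$ tripled.

**Remark 2 (Filters of infinite order).** Suppose $C=\sum_kc_kA^k$ with $|c_k|\le b\rho^{-k}$ and $\rho>\lambda$. Choose $\alpha\in(0,1)$ with $\lambda<\rho^{1-\alpha}$. Since $\min\{x,z\}\le x^{1-\alpha}z^\alpha$, Proposition 3 with $\tau=\epsilon$ gives
$$\beta\le\frac{b^{1-\alpha}(2\epsilon)^\alpha}{1-\lambda\rho^{\alpha-1}}.$$
Thus $O(\delta^{-2/\alpha}L)$ signals suffice, with a constant depending only on $\kappa,\sigma,b,\rho,\lambda,\alpha$. This covers $e^{tA}$ for any real $t$, and $(I-tA)^{-1}$ for $|t|\lambda<1$.

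### B. Exact recovery guarantees

**Theorem 2 (Exact recovery).** *If*
$$m>81\,h^4Q^2\,\frac{\kappa\sigma^4}{s^2}\log\frac{4n^2}{\eta},$$
*then Algorithm 2 returns exactly $\pm u$ with probability at least $1-\eta$. Here $h^4Q^2=\Delta^{O(d^3)}$.*

*Proof.* The hypothesis says that $3h^2Q\epsilon<s$, and it implies $m\ge\kappa L$. We work on the event $\|\widehat C-C\|_{\max}\le\epsilon$ from Proposition 1. Every candidate $q$ then satisfies $\|q\widehat C-qC\|_{\max}\le1/(4h)$.

*Step 1: a suitable $q$ exists.* Write $p(x)=\sum_{k\le D}c_kx^k$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le t\le(4h^2)^{D+1}\le Q$ such that every $tq_0c_k$ is within $1/(4h^2)$ of an integer. The entries of $A^k$ are integers in $[0,\lambda^k]$, and $\sum_{k\le D}\lambda^k\le h$. Hence $tq_0C$ is entrywise within $1/(4h)$ of an integer matrix, and $tq_0$ passes the test.

*Step 2: $Z$ is a polynomial in $A$.* Let $q$ be the value found by the algorithm, and put $F=Z-qC$. Then $\|F\|_{\max}\le3/(4h)$.

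Let $W$ be the integer matrix with columns $\operatorname{vec}(A^k)$, $0\le k\le D$. It has full column rank, since otherwise $p$ could be reduced modulo a polynomial of degree at most $D$ that annihilates $A$. Every minor of $W$ has absolute value at most
$$(d+1)!\,\Delta^{d(d+1)}\le h/(d+2).$$

Consider a minor of order $D+2$ of $[W,\operatorname{vec}Z]$. It is an integer. It equals the corresponding minor of $[W,\operatorname{vec}F]$, because $\operatorname{vec}C$ is in the range of $W$. Expansion along the last column bounds its absolute value by $3/4$, so it is zero. Thus $\operatorname{vec}Z$ is in the range of $W$. In other words, $Z=q\,(p+g)(A)$ for a polynomial $g$ of degree at most $D$, and
$$\|g(A)\|_{\max}\le\frac{3}{4hq_0}=3Q\epsilon .$$

*Step 3: $u$ spans an eigenspace of $Z$.* Apply Cramer's rule to a nonsingular submatrix of $W$ of order $D+1$, whose determinant is a nonzero integer. Every coefficient of $g$ then has absolute value at most $3hQ\epsilon$. Since $\sum_{k\le D}k\lambda^{k-1}\le h$, we get $|g'|\le3h^2Q\epsilon<s$ on $[-\lambda,\lambda]$. By the definition of $s$,
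$$(p+g)(\lambda)\ne(p+g)(\lambda_k)\qquad\text{for all }k\ge2 .$$
Every orthonormal eigenbasis of $Z$ therefore contains $\pm u$. Its other members are orthogonal to the positive vector $u$, so they lie outside $\mathcal C$. The cone rule returns $\pm u$. ∎

If $|(\mathcal H^2)'|\ge s_0$ on $[-\lambda,\lambda]$, then $s\ge s_0$, however small $\delta$ is. For fixed $d,\Delta,s_0,\kappa,\sigma$, exact recovery thus takes $O(\log n)$ signals, and both parameters of [1, Theorem 1] disappear. The constant is far too large for practical use.

## V. Lower Bounds

In this section the noise is Gaussian, $\delta_0\in(0,1]$ is arbitrary, and $c,c'$ denote positive universal constants. Call an instance $(A,C)$ *admissible* if $C$ is a polynomial in $A$, $I\preceq C\preceq6I$, and $\delta\ge\delta_0$. Every such instance arises from (1), by interpolating $\sqrt p$ on the spectrum of $A$. An estimator is *reliable* on an instance if $\sin\theta(\widehat u,u)\le1/3$ with probability at least $3/4$.

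**Theorem 3 (Limits for all estimators).**

*(a) Let $n\ge28$. Reliability on all admissible instances with $n$ nodes, maximum degree at most $7$, and $D=1$ requires*
$$m\ge\frac{c\log n}{\delta_0^2}.$$

*(b) Let $d\ge3$, and let $N\ge240$ be even. Reliability on all admissible instances with $2dN$ nodes, maximum degree at most $N$, and $D\le d$ requires*
$$m\ge\frac{c\,(N/4)^{2d-5}}{d\,\delta_0^2}.$$

*(c) There is a sequence of graphs with $u_{\min}\to0$ such that reliability on all admissible instances over the relabelings of any one of them requires*
$$m\ge\frac{c}{\delta_0^2\,u_{\min}^2\log^3(1/u_{\min})}.$$

Part (a) matches Theorem 1(a) for bounded $\lambda$ and $D$. Part (b) shows that the exponent $2D$ cannot be lowered by more than $5$. Part (c) shows that Theorem 1(b) is optimal up to logarithmic factors when the order is unrestricted.

**Theorem 4 (Limits of the cone rule).** *For every $n=24K$ with $K\ge4$, there are a graph of maximum degree $12$ and a first-order filter, with $\delta\ge0.9$ and $\sigma\le14$, for which the following holds. For every $m\ge n$, the cone rule applied to the sample covariance, centered or not, satisfies*
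$$\mathbb P\big(\sin\theta(\widehat u,u)\le1/3\big)\le\tfrac12+c'\sqrt m\,10^{-n/24}.$$

On these instances the cone rule is unreliable for all $n\le m\le c\,10^{n/12}$, whereas Algorithm 1 is reliable with $O(\log n)$ signals.

### A. Tools

We use the standard methods of Le Cam and Fano [15]. If $C,C'\succeq I$, the two Kullback–Leibler divergences between $\mathcal N(0,C)$ and $\mathcal N(0,C')$ sum to $\frac12\|C^{-1/2}(C-C')C'^{-1/2}\|_F^2$. For $m$ samples, this and Pinsker's inequality give
$$\mathrm{KL}\le\tfrac m2\|C-C'\|_F^2,\qquad \mathrm{TV}\le\tfrac{\sqrt m}{2}\|C-C'\|_F.\tag{5}$$

Suppose two centralities satisfy $u^\top u'<7/9=\cos(2\arcsin\frac13)$. Then no vector has sine at most $1/3$ with both. Reliability on both instances forces $\mathrm{TV}\ge1/2$, and so $m\ge\|C-C'\|_F^{-2}$.

We also use the following *residual bound*, which follows by expansion in an eigenbasis. If $M$ is symmetric, $\|x\|_2=1$, and $\|Mx-tx\|_2\le\xi$, then $M$ has an eigenvalue within $\xi$ of $t$. If all other eigenvalues are at distance at least $\omega>\xi$ from $t$, its eigenvector $v$ satisfies $\sin\theta(x,v)\le\xi/\omega$.

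**Lemma 1.** *Let $S$ be a symmetric permutation matrix with $\sin\theta(Sv_1,v_2)\le\gamma<7/9$. Let $\phi_1,\phi_2$ be polynomials of degree at most $d$ such that $\phi_i(\lambda_k)=\mathbf 1\{i=k\}$ for $k\le2$, and $|\phi_i(\lambda_k)|\le\zeta\le1/6$ for $k\ge3$. Then there are admissible instances on $A$ and on $SAS$, both with $D\le d$, such that reliability on both requires*
$$m\ge\big(12\,\delta_0(\gamma+\sqrt n\,\zeta)\big)^{-2}.$$

*Proof.* Set
$$C=2I+\delta_0(4\phi_1+2\phi_2)(A),\qquad C'=2I+\delta_0(2\phi_1+4\phi_2)(SAS).$$
Each has eigenvalues $2+4\delta_0$ and $2+2\delta_0$, one of which belongs to its centrality. The other eigenvalues lie in $[2-\delta_0,2+\delta_0]$. Both instances are therefore admissible.

Since $v_1\perp v_2$, the centralities $v_1$ and $Sv_1$ have inner product at most $\gamma$. Since $S^2=I$, we also have $\sin\theta(v_1,Sv_2)\le\gamma$. Using $\|xx^\top-zz^\top\|_F=\sqrt2\sin\theta(x,z)$ for unit vectors, we obtain
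$$\|C-C'\|_F\le\delta_0(6\sqrt2\,\gamma+12\sqrt n\,\zeta).$$
The claim follows from (5). ∎

### B. Effect of the network size

*Proof of Theorem 3(a).* Choose $J=\lfloor n/7\rfloor\ge4$ disjoint blocks of seven consecutive nodes on a fixed $n$-cycle. For each block, form a graph by completing that block to a clique. Its adjacency matrix is the sum of the clique's matrix and the matrix $P$ of the remaining path, and $\|P\|_2\le2$. Thus $6\le\lambda\le7$, $\lambda_2\le2$, and $\lambda_n\ge-3$. The covariance $C=I+\delta_0(A+3I)/4$ is therefore admissible.

Outside the block, $\lambda u$ agrees with $Pu$, so $u$ has norm at most $1/3$ there. Centralities for different blocks consequently have inner product at most $2/3<7/9$.

Two of these adjacency matrices differ in $60$ entries, so (5) gives $\mathrm{KL}\le2m\delta_0^2$. By Fano's inequality, reliability requires $2m\delta_0^2+\log2\ge\frac34\log J$. Hence $m\ge(\log J)/(8\delta_0^2)$. ∎

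### C. Effect of the filter order

Let $N\ge12$ be even, and let $K\ge3$. The *two-hub graph* consists of $2K$ cells of $N$ nodes, with consecutive cells joined by perfect matchings. Within the cells:

- cell $1$ is complete;
- cells $2,\dots,K$ each carry a perfect matching;
- cells $K+1,\dots,2K-1$ have no edges;
- cell $2K$ is complete except for a perfect matching.

The graph is connected and has maximum degree $N$. Subtracting all-ones blocks on the two end cells from $A$ leaves a matrix with absolute row sums at most $3$. By Weyl's inequality, $|\lambda_k|\le3$ for $k\ge3$.

Put $a=N-2$, $\nu=a+1/a$, and $\xi=2a^{1-K}\le0.02$. On vectors that are constant on cells, $A$ acts as the tridiagonal matrix with unit off-diagonal entries and diagonal $(a+1,1,\dots,1,0,\dots,0,a)$. Let $f$ be the unit vector with cell values proportional to $(1,a^{-1},\dots,a^{1-K},0,\dots,0)$, and let $S$ reverse the order of the cells. Then
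$$\|Af-(\nu+1)f\|_2\le\xi,\qquad\|ASf-\nu Sf\|_2\le\xi,$$
since both residuals vanish outside cells $K$ and $K+1$, where their magnitudes before normalization are $a^{-K}$ and $a^{1-K}$.

The residual bound, applied on the cell-constant subspace, produces two distinct eigenvalues larger than $3$. These must be $\lambda_1$ and $\lambda_2$. Hence $v_1$ and $v_2$ are constant on cells, and
$$|\lambda_1-\nu-1|\le\xi,\quad|\lambda_2-\nu|\le\xi,\quad\sin\theta(f,v_1)\le\tfrac32\xi,\quad\sin\theta(Sf,v_2)\le\tfrac32\xi.\tag{6}$$

*Proof of Theorem 3(b).* Take $K=d$ and
$$\phi_i(x)=\frac{x-\lambda_{3-i}}{\lambda_i-\lambda_{3-i}}\left(\frac{x}{\lambda_i}\right)^{d-1},\qquad i=1,2 .$$
By (6), $\lambda_1-\lambda_2\ge1/2$ and $N-3\le\lambda_2<\lambda_1\le N$. For $|x|\le3$, it follows that
$$|\phi_i(x)|\le2(N+3)\left(\frac3{N-3}\right)^{d-1}\le10\left(\frac4N\right)^{d-2}=:\zeta\le\frac16 .$$
Also, (6) gives $\sin\theta(Sv_1,v_2)\le3\xi\le\sqrt n\,\zeta$. Lemma 1 with $\gamma=3\xi$ yields $m\ge(24\delta_0\sqrt n\,\zeta)^{-2}$. Substituting $n=2dN$ proves the claim. ∎

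### D. Effect of localization

*Proof of Theorem 3(c).* Let $K\ge9$ and $N=10K$. Let $G$ be the $K\times(K+1)$ matrix with rows $\sqrt i\,(e_i-2e_{i-1})^\top$ for $1\le i\le K$, where columns are indexed from $0$. The matrix $B=G^\top G$ is the symmetrized generator, up to sign, of a birth–death chain with linear rates. Its nonzero entries are
$$B_{ii}=5i+4\ \ (i<K),\qquad B_{KK}=K,\qquad B_{i-1,i}=B_{i,i-1}=-2i .$$

Take cells $0,\dots,K$ of $N$ nodes each. In cell $i$, place the complement of a $B_{ii}$-regular graph. Join cells $i-1$ and $i$ by a $2i$-regular bipartite graph. These graphs exist because $N$ is even and exceeds all the degrees involved. Each cell has internal degree at least $N/2$, so the whole graph is connected.

On cell-constant vectors, $A$ acts as $(N-1)I-B$. Subtracting an all-ones block on every cell from $A$ leaves absolute row sums at most $9K$. The eigenvalues of $A$ on the orthogonal complement of the cell-constant vectors are therefore at most $9K\le N-9$.

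The kernel of $B$ is spanned by $(2^i)_i$. Hence $\lambda=N-1$, the centrality has cell values proportional to $2^i$, and
$$4^K\le u_{\min}^{-2}=N\sum_{i=0}^K4^i\le14K\,4^K.\tag{7}$$

Next we bound $\lambda_3$. The nonzero eigenvalues of $B$ are those of the tridiagonal matrix $GG^\top$, which has diagonal entries $5i$ and off-diagonal entries $-2\sqrt{i(i+1)}$. Delete its first row and column. The Gershgorin lower bounds are then $10-2\sqrt6>5$ for $i=2$, $15-2\sqrt6-4\sqrt3>3.1$ for $i=3$, and at least $i$ for $i\ge4$. By interlacing, the third smallest eigenvalue of $B$ exceeds $3.1$. Thus $\lambda_3\le N-4.1$.

For $z=(2^{-i})_i$, direct multiplication gives
$$Bz=3z-\xi e_K,\qquad\text{where now }\xi=3(K+1)2^{-K}<0.06 .$$
Let $S$ reverse the cells. Then $Su$ has cell values proportional to $z$, so $\|ASu-(N-4)Su\|_2\le\xi$. By the residual bound, $\lambda_2$ is simple and $\sin\theta(Su,v_2)\le10\xi<7/9$.

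Lagrange interpolation supplies polynomials for Lemma 1 with $\zeta=0$. It follows that $m\ge c\,4^K/(K^2\delta_0^2)$. By (7), $4^K\ge u_{\min}^{-2}/(14K)$ and $K\le\log_2(1/u_{\min})$, which proves the claim. ∎

*Proof of Theorem 4.* Use the two-hub graph with $N=12$, so that $\xi=2\cdot10^{1-K}\le0.002$. Let $\mathcal H(A)=A-\lambda_2I$. By (6), $C$ has eigenvalue $0$ at $v_2$ and an eigenvalue in $[0.9,1.1]$ at $u$. Its other eigenvalues lie in $[49,196]$. This gives the stated bounds on $\delta$ and $\sigma$.

All signals lie in $v_2^\perp$. Since $m\ge n$, the sample covariance is a nondegenerate Wishart matrix on that subspace, whether or not it is centered. Almost surely it has simple spectrum, with $v_2$ as an eigenvector. By (6), $v_2$ is within $2\xi$ of $\mathcal C$, so the output of the cone rule is too.

Fix two nodes $b,b'$ in the last cell. Let $\mathcal E$ be the set of symmetric matrices with simple spectrum that have a unit eigenvector $x$ with
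$$x^\top u\ge0.94\quad\text{and}\quad x_b\ge-2\xi .$$
If the cone rule succeeds, its output can be signed so that $x^\top u\ge\sqrt{8/9}>0.94$. It is then far from the nonpositive orthant, and so within $2\xi$ of the nonnegative one. Success therefore implies $\widehat C\in\mathcal E$ almost surely.

Since $f_b=0$, (6) gives $u_b\le2\xi$. Let $\bar u$ be the normalization of $u-6\xi(e_b-e_{b'})$. Because $u$ and $v_2$ are constant on cells,
$$\bar u\perp v_2,\qquad\|\bar u-u\|_2\le9\xi,\qquad\bar u_b\le-3\xi .$$
Define the reflection $O=2\bar u\bar u^\top-I$. Suppose $M\in\mathcal E$, with eigenvector $x$ as above. Then $Ox$ is an eigenvector of $OMO$, and $\bar u^\top Ox=\bar u^\top x\ge0.92$. Hence
$$u^\top Ox\ge0.9,\qquad(Ox)_b=2(\bar u^\top x)\bar u_b-x_b<-2\xi .$$
Two orthogonal unit vectors cannot both have inner product at least $0.9$ with $u$. Therefore $OMO\notin\mathcal E$, and
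$$\mathbb P(\widehat C\in\mathcal E)+\mathbb P(O\widehat CO\in\mathcal E)\le1.\tag{8}$$

The matrix $O\widehat CO$ is the sample covariance of signals with covariance $OCO$. The reflection $O_0=2uu^\top-I$ satisfies $O_0CO_0=C$ and $\|O-O_0\|_F\le36\xi$. Thus $\|OCO-C\|_F\le72\sigma^2\xi$. Both covariances vanish on $v_2$ and are at least $0.9I$ on $v_2^\perp$. After rescaling, (5) applies on that subspace and shows that the two probabilities in (8) differ by at most $40\sigma^2\xi\sqrt m$. Therefore
$$\mathbb P(\widehat C\in\mathcal E)\le\tfrac12+20\sigma^2\xi\sqrt m,$$
and substituting $\xi=20\cdot10^{-n/24}$ completes the proof. ∎

## VI. Discussion

The cost of localization in blind centrality estimation depends on the filter. For unrestricted filters, the factor $u_{\min}^{-2}$ identified in [1] is necessary up to logarithms. For filters of bounded order, it can be replaced by a power of the spectral radius. When the spectral radius is bounded as well, the minimax sample complexity on admissible Gaussian instances has order $\delta^{-2}\log n$, and the improvement over the cone rule can be from exponential to logarithmic.

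Several questions remain open. The two settings of Theorem 1 use different thresholds, and we do not give a rule that attains the better bound automatically. The optimal exponent of $\lambda$ lies between $2D-5$ and $2D$. The factor $\Delta^{O(d^3)}$ for exact recovery may be far from optimal. The results here are theoretical, and the performance of Algorithm 1 at moderate sample sizes remains to be studied.
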